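# Multi-clusters without slow modulation in adaptive networks of phase oscillators: a short proof of the asymptotic expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive networks of phase oscillators can split into clusters that rotate with different frequencies. Berner, Schöll, and Yanchuk described multi-clusters of antipodal and mixed type by an expansion of arbitrary order $r$ in the adaptation rate $\epsilon$. We give a short proof of a corrected form of their result. When $\epsilon$ and the phase modulation are small, the error of the expansion is $O(\epsilon^{r+1}+\eta)$, where $\eta$ measures the slow part of the modulation and of the inter-cluster weights. The original proof excludes such a slow part by an ansatz, and an example shows that some hypothesis on it is unavoidable. Our proof uses one frequency cut-off and one Lipschitz estimate, and it allows any number of clusters. It also corrects a sign and a missing term at first order. Under explicit nondegeneracy conditions, we construct two-cluster solutions with $\eta=0$.

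**Key words.** phase oscillators, adaptive networks, frequency clusters, asymptotic expansion

## 1. Introduction

Networks whose links adapt to the motion of their nodes are used to model synaptic plasticity, power grids, and social systems [3]. A typical effect of adaptation is that identical oscillators separate into groups with different mean frequencies [2, 10]. A standard model for this effect [1, 10] reads, in a rotating frame,

$$\dot\phi_i=-\frac1N\sum_{j=1}^N\kappa_{ij}\sin(\phi_i-\phi_j+\alpha),\tag{1.1}$$

$$\dot\kappa_{ij}=-\epsilon\big(\kappa_{ij}+\sin(\phi_i-\phi_j+\beta)\big),\tag{1.2}$$

with phases $\phi_i$, weights $\kappa_{ij}$, and $0<\epsilon\le1$. We consider solutions on all of $\mathbb R$ with bounded weights. They satisfy

$$\kappa_{ij}=-E\sin(\phi_i-\phi_j+\beta),\qquad (Ex)(t):=\epsilon\int_0^\infty e^{-\epsilon u}x(t-u)\,du,\tag{1.3}$$

which is the parametrization of the pullback attractor used in [4].

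Berner, Schöll, and Yanchuk [4] found the one-clusters and the splay multi-clusters of this system in closed form. Their main result, stated in Appendix A.3 of [4], is an expansion of any order in $\epsilon$ for antipodal and mixed multi-clusters. Their Propositions 3.4 and 3.7 are its first order cases. (We refer throughout to the arXiv version.) Its proof combines multiple time scales, Faà di Bruno's formula, a series for the pullback attractor, and a parity analysis of Fourier modes. We know of no other proof. Later work treats stability [2, 13], invariant tori for nonidentical oscillators [6], and fast adaptation [11].

The aim of this paper is to obtain the expansion without those tools. We split the slow frequencies off the solution. The remaining part solves a fixed point equation, which gives both the recursion for the coefficients and the error bound.

The statement printed in [4] cannot be proved verbatim. Its first order formulas need two corrections. It also needs a hypothesis on the modulation of the phases, which in [4] enters only in the proof, as an ansatz. We assume instead that the modulation is small, and we bound the error in terms of the slow part of the solution. Section 3.2 shows that this covers the ansatz, apart from resonances with oscillations inside a cluster, and that the dependence on the slow part cannot be removed.

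The ingredients are classical. Bounding a function without slow frequencies by its derivative goes back to Bohr [5]; see also [9]. The splitting is that of the Lyapunov–Schmidt (Cesari–Hale) method [8], and the recursion is of Lindstedt type, as in high-order phase reduction [12]. Treating almost resonant modes as slow, in order to avoid nonresonance conditions, is related to [7].

Section 2 recalls the one-cluster solutions. Section 3 states the results on multi-clusters, of which Proposition 3.3 is the main one. Section 4 concludes, and all proofs are in Appendix A.

## 2. One-cluster solutions

Write $a_{ij}=a_i-a_j$, and let $\mathrm i$ be the imaginary unit.

**Definition 2.1.** For a group of phases $a_j$, let $Z$ be the average of $e^{2\mathrm ia_j}$ over the group. The group is **splay** if $Z=0$ and **antipodal** if $|Z|=1$.

The next result and Proposition 3.2 are Propositions 2.4 and 3.2 of [4]. We include condensed versions of their proofs for completeness. The main result does not depend on them.

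**Proposition 2.2.** *Let $a_1=0$. The functions $\phi_i=\Omega t+a_i$, $\kappa_{ij}=-\sin(a_{ij}+\beta)$ solve (1.1)–(1.2) if and only if*
$$2\Omega=\cos(\alpha-\beta)-\Re(e^{\mathrm i(\alpha+\beta)}\bar Z)$$
*and one of the following holds:*

*(i) the phases are splay;*

*(ii) the phases are antipodal;*

*(iii) $m$ phases lie in $\{0,\pi\}$ and the other $N-m$ lie in $\{\xi,\xi+\pi\}$, where $0<m<N$ and*
$$m\sin(\xi+\alpha+\beta)=(N-m)\sin(\xi-\alpha-\beta).$$

*The last equation fixes $\xi$ modulo $\pi$ unless $2m=N$ and $\sin(\alpha+\beta)=0$.*

## 3. Multi-cluster solutions

Divide the oscillators into clusters $C_1,\dots,C_M$ of sizes $N_\mu=n_\mu N$. Write $i\sim j$ if $i$ and $j$ belong to the same cluster.

**Definition 3.1** ([4])**.** A solution is a **pseudo multi-cluster** if
$$\phi_i(t)=\Omega_\mu t+a_i+s_i(t),\qquad i\in C_\mu,$$
with a bounded **modulation** $s$.

For $i\in C_\mu$ and $j\in C_\nu$, put $\Delta_{\mu\nu}=\Omega_\mu-\Omega_\nu$ and $\psi_{ij}(t)=\Delta_{\mu\nu}t+a_{ij}$. Let $Z_\mu$ be the average of $e^{2\mathrm ia_j}$ over $C_\mu$.

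### 3.1. Multi-cluster solutions of splay type

Define $\rho_{\mu\nu}>0$ and $\gamma_{\mu\nu}$ by $\rho_{\mu\nu}e^{-\mathrm i\gamma_{\mu\nu}}=\epsilon/(\epsilon+\mathrm i\Delta_{\mu\nu})$.

**Proposition 3.2.** *Let $M\ge2$ and let the $\Omega_\mu$ be distinct. The functions $\phi_i=\Omega_\mu t+a_i$, $\kappa_{ij}=-\rho_{\mu\nu}\sin(\psi_{ij}+\beta-\gamma_{\mu\nu})$ solve (1.1)–(1.2) if and only if all clusters are splay and*
$$\Omega_\mu=\frac12\sum_{\nu}n_\nu\rho_{\mu\nu}\cos(\alpha-\beta+\gamma_{\mu\nu}),\qquad\mu=1,\dots,M.$$

### 3.2. Multi-cluster solutions of antipodal and mixed type

By Proposition 3.2, an antipodal cluster forces a modulation. In terms of $s$, the system is

$$\dot s=f(s,\kappa)-\Omega,\qquad\dot\kappa=-\epsilon(\kappa+g(s)),\tag{3.1}$$

where $\Omega$ has the entry $\Omega_\mu$ on $C_\mu$ and

$$f_i(s,\kappa)=-\frac1N\sum_j\kappa_{ij}\sin(\psi_{ij}+s_i-s_j+\alpha),\qquad g_{ij}(s)=\sin(\psi_{ij}+s_i-s_j+\beta).$$

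We subtract the linear terms inside the clusters by setting

$$(Ls)_i=\frac1N\sum_{j\sim i}\sin(a_{ij}+\beta)\cos(a_{ij}+\alpha)(s_i-s_j),\qquad F(s,\kappa)=f(s,\kappa)-Ls,$$

$$h_{ij}(s)=\begin{cases}g_{ij}(s)-\cos(a_{ij}+\beta)(s_i-s_j),&i\sim j,\\0,&i\not\sim j,\end{cases}\qquad k_0=-h(0).$$

Then $k_0$ and $F(0,k_0)$ are constant in time, and

$$\partial_sh(0)=0,\qquad\partial_sF(0,k_0)=0.\tag{3.2}$$

**The slow part.** Let $\Sigma$ be the set of real $\lambda$ for which $\mathrm i\lambda$ is an eigenvalue of $L$. It contains $0$. For antipodal and splay clusters, $\Sigma=\{0\}$ unless a splay cluster is present and $2\sin(\alpha-\beta)+\sin(\alpha+\beta)=0$; see section A.2.

Fix a smooth, even, compactly supported real function $\chi$ that equals $1$ near $\Sigma$. Let $P$, $G$, $G_0$ be the convolution operators that multiply $e^{\mathrm i\lambda t}$ by

$$\chi(\lambda),\qquad(1-\chi(\lambda))(\mathrm i\lambda-L)^{-1},\qquad(1-\chi(\lambda))(\mathrm i\lambda)^{-1},$$

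respectively. For a time scale $T\in[1/\epsilon,\infty]$, define

$$\|x\|=\sup_{t\in\mathbb R}\frac{|x(t)|}{1+|t|/T},\qquad\eta=\|Ps\|+\max_{i\not\sim j}\|P\kappa_{ij}\|.$$

We call $\eta$ the size of the slow part of the solution.

**The recursion.** Substitute $s=\sum_{l\ge1}z^lp_l$ and $\kappa=\sum_{l\ge0}z^lk_l$, and let $[\,\cdot\,]_l$ denote the coefficient of $z^l$. Set

$$k_l=-EP[h]_l-G_0\big(k_{l-1}+[g]_{l-1}\big),\qquad p_l=G[F]_l\qquad(l\ge1),\tag{3.3}$$

$$\Omega_{\mu,l}=\frac1{N_\mu}\sum_{i\in C_\mu}\int_0^1P[f_i]_l\,dt\qquad(l\ge0).\tag{3.4}$$

If all nonzero frequencies that occur lie outside $\operatorname{supp}\chi$, then $P$ and $EP$ simply take time averages. In that case the coefficients do not depend on $\chi$, and they depend on $\epsilon$ only through $\Omega$ and $a$.

**Proposition 3.3.** *Let $r\ge1$ and $a\in\mathbb R^N$. There are $\delta,C>0$, independent of $\epsilon,\Omega,T$ and locally uniform in $a$, such that the following holds for every pseudo multi-cluster with $\epsilon+\sup_t|s(t)|\le\delta$.*

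*(i) Equations (3.3)–(3.4) determine all coefficients inductively, and the $p_l$, $k_l$ are finite Fourier sums with frequencies in $\mathbb Z\Omega_1+\dots+\mathbb Z\Omega_M$. The sums $s^{(r)}=\sum_{l=1}^r\epsilon^lp_l$ and $\kappa^{(r)}=\sum_{l=0}^r\epsilon^lk_l$ satisfy*

$$\|s-s^{(r)}\|+\|\kappa-\kappa^{(r)}\|+\max_\mu\Big|\Omega_\mu-\sum_{l=0}^r\epsilon^l\Omega_{\mu,l}\Big|\le C(\epsilon^{r+1}+\eta).\tag{3.5}$$

*(ii) Let the clusters $\mu\le M_1$ be antipodal, with $Z_\mu=e^{\mathrm iA_\mu}$, and let the others be splay. Suppose $\Delta_{\mu\nu},2\Delta_{\mu\nu}\notin\operatorname{supp}\chi$ for $\mu\ne\nu$. Then, for $i\in C_\mu$ and $j\in C_\nu$,*

$$\Omega_{\mu,0}=\begin{cases}n_\mu\sin\alpha\sin\beta,&\mu\le M_1,\\ \frac{n_\mu}2\cos(\alpha-\beta),&\mu>M_1,\end{cases}\qquad\Omega_{\mu,1}=-\sum_{\nu\ne\mu}\frac{n_\nu}{2\Delta_{\mu\nu}}\sin(\alpha-\beta),$$

$$\kappa^{(1)}_{ij}=\begin{cases}-\sin(a_{ij}+\beta),&\mu=\nu,\\ \dfrac{\epsilon}{\Delta_{\mu\nu}}\cos(\psi_{ij}+\beta),&\mu\ne\nu,\end{cases}$$

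*and, with $v=(e^{2\mathrm ia_j})_{j=1}^N$,*

$$p_{1,i}=-\sum_{\nu\le M_1,\ \nu\ne\mu}\frac{n_\nu}{2\Delta_{\mu\nu}}\,\Im\Big(e^{\mathrm i(2\Delta_{\mu\nu}t-A_\nu+\alpha+\beta)}\big((2\mathrm i\Delta_{\mu\nu}-L)^{-1}v\big)_i\Big).\tag{3.6}$$

*In an antipodal cluster, this reduces to*

$$p_{1,i}=\sum_{\nu\le M_1,\ \nu\ne\mu}\frac{n_\nu}{4\Delta_{\mu\nu}^2}\cos(2\Delta_{\mu\nu}t+A_\mu-A_\nu+\alpha+\beta).\tag{3.7}$$

*(iii) Regard the $\Omega_{\mu,l}$ as functions of the frequencies. The implicit system $\Omega^{(r)}_\mu=\sum_{l=0}^r\epsilon^l\Omega_{\mu,l}(\Omega^{(r)})$ has a unique solution. Using $\Omega^{(r)}$ in place of $\Omega$ changes $\Omega t+a+s^{(r)}(t)$ and $\kappa^{(r)}(t)$ by at most $C(\epsilon^{r+1}+\eta)(1+|t|)$.*

The choice $T=\epsilon^{-r}$ gives the time range of [4].

**Corollary 3.4.** *Suppose that a family of pseudo multi-clusters satisfies $\sup_t|s|\to0$ and $\eta=O(\epsilon^{r+1})$ as $\epsilon\to0$, with $T=\epsilon^{-r}$. Then*
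$$\phi=\Omega t+a+s^{(r)}+O(\epsilon^{r+1}),\qquad\kappa=\kappa^{(r)}+O(\epsilon^{r+1})$$
*uniformly for $t=O(\epsilon^{-r})$. If the hypothesis holds with $T=\infty$, the estimates are uniform on $\mathbb R$.*

With the approximate frequencies $\Omega^{(r)}$, the error is $O(\epsilon^{r+1}(1+|t|))$. The error asserted in [4] is $O(\epsilon^r)$, in a notation that lets the constant depend on $t$.

**Remark 3.5** (the hypotheses)**.**

(a) *They follow from the ansatz in [4].* The proof there takes $s$ to be a polynomial in $\epsilon$ that vanishes at $\epsilon=0$. Its coefficients, and the Taylor coefficients of the inter-cluster $g_{ij}$, are finite Fourier sums without constant term. Their frequencies are held away from zero as $\epsilon\to0$. If $\Sigma=\{0\}$, or more generally if these frequencies stay away from $\Sigma$, we can choose $\chi$ so that $P$ annihilates the sums up to order $r$. Then (1.3) gives $\eta=O(\epsilon^{r+1})$.

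(b) *The bound on $\eta$ is necessary for an expansion of that form.* Suppose that $s$ and the inter-cluster weights are within $O(\epsilon^{r+1})$ of Fourier sums with no frequency in $\operatorname{supp}\chi$. Applying $P$ gives $\eta=O(\epsilon^{r+1})$. A constant part of $s$ can be moved into $a$, since (i) allows arbitrary $a$.

(c) *Smallness of $s$ alone is not enough.* Take $N=2$, $M=1$, $\beta=-\alpha$, $a=0$, and $s=(\epsilon^{1/3},0)$. By Proposition 2.2(iii), this is a solution with
$$\Omega=\sin\alpha\sin\beta+\tfrac12\sin^2(\epsilon^{1/3}).$$
It meets the hypotheses printed in [4], but its frequency has no first order expansion in $\epsilon$.

**Remark 3.6** (the first order formulas)**.** The frequencies and weights in (ii) agree with [4]. Formula (3.7) is stated there with the opposite sign, although the calculation in its appendix ends with our sign. For a splay cluster, [4] omits $L$ from (3.6). For example, if also $\sum_{j\in C_\mu}e^{4\mathrm ia_j}=0$, then

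$$\big((2\mathrm i\Delta_{\mu\nu}-L)^{-1}v\big)_i=\frac{e^{2\mathrm ia_i}}{2\mathrm i\Delta_{\mu\nu}-\ell_\mu},\qquad\ell_\mu:=\frac{n_\mu}4\big(\mathrm ie^{\mathrm i(\alpha+\beta)}-2\sin(\alpha-\beta)\big).\tag{3.8}$$

The oscillators of a splay cluster are modulated out of step, so their mutual coupling contributes at first order.

### 3.3. Two-cluster solutions

For two clusters, the hypothesis on $\eta$ can be verified in the following cases. This supplement is not needed for Proposition 3.3.

**Proposition 3.7.** *Let $M=2$, $\Sigma=\{0\}$, $\Delta_0:=\Omega_{1,0}-\Omega_{2,0}\neq0$, and $\operatorname{supp}\chi\subset(-|\Delta_0|/2,|\Delta_0|/2)$.*

*(i) Let $a_j=0$ on $C_1$ and $a_j=\pi j/q$ on $C_2=\{1,\dots,N_2\}$, where $q=1$ (antipodal type) or $q=N_2\ge2$ (mixed type). For all small $\epsilon$, there is a pseudo multi-cluster with $\sup_t|s|=O(\epsilon)$, $\Delta_{12}=\Delta_0+O(\epsilon)$, and $\eta=0$.*

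*(ii) Let both clusters be antipodal, and suppose that*
$$\bar B=I+\frac1{2\Delta_0}\begin{pmatrix}n_2\cos(\alpha-\beta)&n_1\cos(\alpha+\beta)\\-n_2\cos(\alpha+\beta)&-n_1\cos(\alpha-\beta)\end{pmatrix}$$
*has no eigenvalue on the imaginary axis. Consider any pseudo multi-cluster with $s_i=s_j$ for $i\sim j$, with $|\Delta_{12}|\ge|\Delta_0|/2$, and with $\epsilon+\sup_t|s|$ sufficiently small. Then $s$ is periodic, and $\eta=0$ once the mean of $s$ is moved into $a$.*

For these solutions, the expansion holds to every order, uniformly on $\mathbb R$. In particular, the two corrections in Remark 3.6 concern solutions that exist.

## 4. Conclusions

For small $\epsilon$ and small modulation, a pseudo multi-cluster differs from an explicit finite Fourier sum, added to the linear growth of its phases, by $O(\epsilon^{r+1}+\eta)$. This yields the expansion of [4], with corrected first order terms, whenever the slow part is $O(\epsilon^{r+1})$. Neither smooth dependence on $\epsilon$ nor a Fourier representation of the solution is assumed.

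We have not shown that the slow part is this small for all weakly modulated solutions at generic parameters. That question is not addressed in [4] either. Proposition 3.7(ii) answers it for two antipodal clusters under a hyperbolicity condition.

## Appendix A. Proofs of the propositions

### A.1. One-clusters and multi-clusters of splay type

The product formula for sines gives

$$\frac1N\sum_{j\in C_\nu}\sin(x-a_j+\beta)\sin(x-a_j+\alpha)=\frac{n_\nu}2\Big(\cos(\alpha-\beta)-\Re\big(e^{\mathrm i(2x+\alpha+\beta)}\bar Z_\nu\big)\Big).\tag{A.1}$$

In Propositions 2.2 and 3.2, the stated weights are those of (1.3). Hence only (1.1) has to be checked.

*Proof of Proposition 2.2.* By (A.1), equation (1.1) holds exactly when $\Re(e^{\mathrm i(2a_i+\alpha+\beta)}\bar Z)$ is independent of $i$ and $\Omega$ has the stated value. The first condition is automatic if $Z=0$. Otherwise it places the points $e^{2\mathrm ia_i}$ on a line, so they take at most two values. One value is case (ii).

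For two values $1$ and $e^{2\mathrm i\xi}$, insert $N\bar Z=m+(N-m)e^{-2\mathrm i\xi}$ into $\Re\big((1-e^{2\mathrm i\xi})e^{\mathrm i(\alpha+\beta)}\bar Z\big)=0$ and divide by $\sin\xi$. This gives the equation in (iii). The last claim follows by writing that equation as
$$(2m-N)\cos(\alpha+\beta)\sin\xi+N\sin(\alpha+\beta)\cos\xi=0.\qquad\square$$

*Proof of Proposition 3.2.* By (A.1), equation (1.1) reads

$$\Omega_\mu=\frac12\sum_\nu n_\nu\rho_{\mu\nu}\Big(\cos(\alpha-\beta+\gamma_{\mu\nu})-\Re\big(e^{\mathrm i(2\Delta_{\mu\nu}t+2a_i+\alpha+\beta-\gamma_{\mu\nu})}\bar Z_\nu\big)\Big).$$

This proves sufficiency. For necessity, choose $\mu$ with the largest frequency. The $\Delta_{\mu\nu}$ with $\nu\ne\mu$ are positive and distinct, so $Z_\nu=0$ for all $\nu\neq\mu$. The same argument at the smallest frequency gives $Z_\mu=0$. The frequency equations are what remains. $\square$

### A.2. Asymptotic expansion

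We first record the properties of the cut-off.

**Lemma A.1.** *Let $L$ be any real square matrix, and define $\Sigma,\chi,P,G$ as in section 3.2. The kernels $\Gamma$ of $P$ and $G$ satisfy $\int(1+|t|)|\Gamma(t)|\,dt<\infty$. For bounded continuous $x$, we have $(\frac d{dt}-L)Gx=x-Px$. If $\dot x$ is also bounded and continuous, then*

$$x=Px+G(\dot x-Lx).\tag{A.2}$$

*Proof.* Both multipliers and their second derivatives are square integrable. By Plancherel's theorem, so is $(1+t^2)\Gamma$, and the Cauchy–Schwarz inequality gives the first claim. Taking Fourier transforms shows that $\dot\Gamma_G-L\Gamma_G$ and $\dot\Gamma_G-\Gamma_GL$ both equal the Dirac measure minus $\Gamma_P$. Convolution with $x$ gives the two identities. $\square$

The case $L=0$ covers $G_0$. With respect to $\|\cdot\|$, a convolution has operator norm at most $\int(1+|t|/T)|\Gamma|\,dt$. For $E$, this integral is $1+1/(\epsilon T)\le2$. Thus $P,G,G_0,E$ are bounded uniformly in $\epsilon$ and $T$, and locally uniformly in $a$.

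*Proof of Proposition 3.3.* Put $\sigma=\epsilon^{r+1}+\eta$. The constants below do not depend on $\delta\le1$.

**(i)** By (3.2), neither $[h]_l$ nor $[F]_l$ contains $p_l$. Hence (3.3) determines $k_1,p_1,k_2,p_2,\dots$ in turn. Products and convolutions preserve finite Fourier sums. By induction, each coefficient is such a sum and is bounded uniformly in $t$, $\epsilon$, and $\Omega$.

We have $P\kappa=-EPh(s)+O(\eta)$ in the norm $\|\cdot\|$. For $i\not\sim j$, this holds by the definition of $\eta$. For $i\sim j$, it follows from (1.3) and $\|Ps\|\le\eta$. Now apply (A.2) to $s$, and its version with $G_0$ to $\kappa$. Since $G$ annihilates the constant $\Omega$, system (3.1) gives

$$\begin{aligned}s&=GF(s,\kappa)+O(\eta),\\ \kappa&=-EPh(s)-\epsilon G_0\big(\kappa+g(s)\big)+O(\eta).\end{aligned}\tag{A.3}$$

The recursion (3.3) matches powers in these two equations. Order zero matches because $GF(0,k_0)=0$ and $-EPh(0)=k_0$. By Taylor's theorem, $(s^{(r)},\kappa^{(r)})$ therefore satisfies (A.3) with $O(\epsilon^{r+1})$ in place of $O(\eta)$.

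Subtract the two systems, and write $u=s-s^{(r)}$ and $w=\kappa-\kappa^{(r)}$. The functions $s$, $s^{(r)}$, and $\kappa^{(r)}-k_0$ are uniformly $O(\delta)$, and $f$ is linear in $\kappa$. The mean value theorem and (3.2) yield

$$\|w\|\le C\delta(\|u\|+\|w\|)+C\sigma,\qquad\|u\|\le C\|w\|+C\delta\|u\|+C\sigma.\tag{A.4}$$

Both norms are finite. Insert the first inequality into the second and take $\delta$ small. This gives $\|u\|+\|w\|\le C\sigma$.

It follows that $f(s,\kappa)=\sum_{l\le r}\epsilon^l[f]_l+O(\sigma)$. Apply $P$ to $\Omega=f(s,\kappa)-\dot s$ and integrate over $[0,1]$. The last term contributes $(Ps)(0)-(Ps)(1)=O(\eta)$. Averaging over $C_\mu$ completes the proof of (3.5).

**(ii)** Identity (A.1) gives $\Omega_{\mu,0}$. Since $[h]_1=0$, we have $k_1=-G_0(k_0+g(0))$. This vanishes inside the clusters and equals $\cos(\psi_{ij}+\beta)/\Delta_{\mu\nu}$ between them. Next, (A.1) with $\beta+\pi/2$ in place of $\beta$ gives

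$$[F_i]_1=f_i(0,k_1)=-\sum_{\nu\ne\mu}\frac{n_\nu}{2\Delta_{\mu\nu}}\Big(\sin(\alpha-\beta)+\Im\big(e^{\mathrm i(2\Delta_{\mu\nu}t+\alpha+\beta)}v_i\bar Z_\nu\big)\Big).$$

Applying $G$ gives (3.6), because $L$ is real and block diagonal. Since $Pp_1=0$, the constant term of the last display is $\Omega_{\mu,1}$. On an antipodal cluster $v$ is constant, so $Lv=0$ there, and (3.7) follows.

**(iii)** Each coefficient is a sum of a fixed number of terms $c(\Omega)e^{\mathrm i(m\cdot\Omega)t}$ with $m\in\mathbb Z^M$. Here $c$ is a constant times a product of entries of the multipliers, evaluated at integer combinations of the $\Omega_\mu$. The multipliers are bounded. Their derivatives are $O(1)$, except for that of $E$, which is at most $1/\epsilon$. Since $[h]_1=0$, the operator $E$ occurs only at orders $l\ge2$. Therefore $\partial_\Omega(\epsilon^lc)=O(\epsilon)$ for $1\le l\le r$, while $k_0$ and $\Omega_{\mu,0}$ do not depend on $\Omega$.

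For small $\delta$, the right-hand side of the implicit system is thus a contraction of $\mathbb R^M$ with constant at most $1/2$. By (3.5), its fixed point satisfies $|\Omega-\Omega^{(r)}|\le C\sigma$. The $\Omega$-derivatives of the approximations are $O(1+|t|)$, which gives the claim. $\square$

It remains to justify (3.8) and the description of $\Sigma$ in section 3.2. On an antipodal cluster, $L$ is symmetric, so its eigenvalues are real. On a splay cluster,

$$(Lx)_i=-\frac{n_\mu}2\sin(\alpha-\beta)\,x_i+\frac1{2N}\sum_{j\in C_\mu}\big(\sin(\alpha-\beta)-\sin(2a_{ij}+\alpha+\beta)\big)x_j.$$

An eigenvector with a nonreal eigenvalue therefore lies in the span of $\mathbf 1,v,\bar v$. On this cluster, $L\mathbf 1=0$ and
$$Lv=\ell_\mu v+\ell'_\mu\bar v,\qquad\ell'_\mu=-\frac{\mathrm i}{4N}e^{-\mathrm i(\alpha+\beta)}\sum_{j\in C_\mu}e^{4\mathrm ia_j}.$$
This proves (3.8). A nonreal eigenvalue solves $(z-\ell_\mu)(z-\bar\ell_\mu)=|\ell_\mu'|^2$, so its real part is $\Re\ell_\mu=-\frac{n_\mu}4\big(2\sin(\alpha-\beta)+\sin(\alpha+\beta)\big)$.

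### A.3. Two-cluster solutions

*Proof of Proposition 3.7.* **(i)** Take $T=\infty$, and treat $\Delta=\Delta_{12}$ as a parameter with $|\Delta-\Delta_0|\le|\Delta_0|/2$. Let $X$ be the space of continuous functions $s$ with period $\pi/|\Delta|$ and mean zero. For $s\in X$, put $\kappa(s)=-Eg(s)$. Its inter-cluster entries change sign after one period, so they contain only odd multiples of $\Delta$. Hence $\eta=0$, and the second equation of (A.3) holds exactly.

In particular, $\kappa(0)=k_0+O(\epsilon)$. Let $\epsilon\le\delta$. The estimates leading to (A.4) show that, on the ball $\|s\|\le\delta$, first $\kappa(s)$ and then
$$\Phi(s)=GF(s,\kappa(s))\in X$$
have Lipschitz constant $O(\delta)$. Also $\Phi(0)=O(\epsilon)$. For small fixed $\delta$ and all small $\epsilon$, the map $\Phi$ thus has a unique fixed point $s=O(\epsilon)$ in this ball. After time is rescaled by $\Delta$, the kernels depend continuously on $\Delta$ in $L^1$, so the fixed point is continuous in $\Delta$. By Lemma A.1, it satisfies $\dot s=f-\langle f\rangle$, where the brackets denote the time average.

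Both $L$ and $f(s,\kappa(s))$ are unchanged if any $\psi_{ij}$ is shifted by $\pi$. Hence $\Phi$ commutes with the cyclic relabelling of $C_2$ combined with the time shift $\pi/(q\Delta)$. It also commutes with the permutations of $C_1$. By uniqueness, $s$ has these symmetries. Therefore $\langle f_i\rangle$ takes a single value $\Omega_\mu(\Delta)=\Omega_{\mu,0}+O(\epsilon)$ on each cluster. The intermediate value theorem gives a $\Delta$ with $\Omega_1(\Delta)-\Omega_2(\Delta)=\Delta$, and then (3.1) holds.

**(ii)** Fix $i\in C_1$ and $j\in C_2$. Put $\theta=\phi_i-\phi_j$ and $K=(\kappa_{ij},\kappa_{ji})^\top$. By (1.3), shifting a phase by $\pi$ reverses the signs of its weights to the other oscillators. The system therefore reduces to

$$\dot\theta=\Delta_0-b^\top K,\qquad\dot K=-\epsilon(K+c),\qquad b=\begin{pmatrix}n_2\sin(\theta+\alpha)\\n_1\sin(\theta-\alpha)\end{pmatrix},\quad c=\begin{pmatrix}\sin(\beta+\theta)\\ \sin(\beta-\theta)\end{pmatrix}.$$

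If $\epsilon+\sup_t|s|\le\delta$, then (1.3) and $|\Delta_{12}|\ge|\Delta_0|/2$ give $K=O(\delta)$. So $\theta\in\mathbb R$ can serve as the independent variable, and
$$K'=-\epsilon\,\frac{K+c}{\Delta_0-b^\top K}.$$
The function $-K(\theta+\pi)$ solves the same equation. The bounded difference $w(\theta)=K(\theta)+K(\theta+\pi)$ thus satisfies
$$w'=-\frac\epsilon{\Delta_0}\big(B(\theta)+O(\delta)\big)w,\qquad B=I+\frac{cb^\top}{\Delta_0},$$
and the mean of $B$ is $\bar B$.

We make the usual averaging substitution [8]. Let $U$ be a periodic primitive of $(B-\bar B)/\Delta_0$, and put $y=(I+\epsilon U)w$. Then $y'=-\frac\epsilon{\Delta_0}(\bar B+O(\delta))y$. Apply (A.2) in the time $\epsilon\theta$, with the matrix $-\bar B/\Delta_0$ and the cut-off $0$. This gives $\sup|y|\le C\delta\sup|y|$, so $w=0$ for small $\delta$.

Hence $K(\theta+\pi)=-K(\theta)$, and all phase velocities are $\pi$-periodic in $\theta$. Since $s$ is bounded, it has period $\pi/|\Delta_{12}|$ in $t$. The inter-cluster weights change sign after this period. Removing the mean of $s$ therefore gives $\eta=0$. $\square$
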